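# A short convergence proof for relaxed inertial subgradient extragradient methods for equilibrium problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**MSC:** 65J15, 47H05, 47J25, 47J20

**Keywords:** Equilibrium problem; Pseudomonotone bifunction; Subgradient extragradient method; Strong convergence

## Abstract

We give a short, self-contained proof of the weak and strong convergence theorems of Rehman, Tan and Yao for two relaxed inertial subgradient extragradient methods. The equilibrium problem is assumed solvable. Its bifunction is pseudomonotone, convex in the second argument, weakly sequentially upper semicontinuous in the first, and of Lipschitz type on the whole space. Both methods use the step-size rule of the first one. The main simplification concerns strong convergence: eventually, each step either ends near the minimum-norm solution or reduces the squared distance to it by a non-summable amount. This removes the preliminary boundedness proof and the auxiliary lemmas on real sequences. Two examples show that the theorems fail if the Lipschitz-type condition holds only on the feasible set, and that a factor 1/2 missing from the printed second method is needed.

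## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $\mathcal B:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal of $C\times C$. The equilibrium problem asks for a point $p\in C$ with

$$\mathcal B(p,s)\ge 0\quad\text{for all } s\in C. \tag{EP}$$

Its solution set is denoted by $S$. Convex minimization, variational inequalities and Nash equilibria all fit this model [1].

Korpelevich's extragradient method [2] was carried over to (EP) in [3,4]. Its analysis rests on a Lipschitz-type condition: for some $c_1,c_2>0$,

$$\mathcal B(s_1,s_3)\le \mathcal B(s_1,s_2)+\mathcal B(s_2,s_3)+c_1\|s_1-s_2\|^2+c_2\|s_2-s_3\|^2. \tag{L-type}$$

Censor, Gibali and Reich [5] replaced the feasible set in the second step by a half-space. Yang and Liu [6] used this device for (EP) with step sizes that require no knowledge of $c_1,c_2$. Inertial terms in the style of [7] appear, for example, in [8,9].

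Rehman, Tan and Yao [10] combined these ingredients with two relaxation parameters. Their first method converges weakly [10, Theorem 3.5]. Their second adds a Halpern-type shrinking step [11] and converges strongly to the solution of least norm [10, Theorem 3.6].

The proof of the second theorem follows a well-established pattern. One shows that the iterates are bounded, derives a recursion $a_{k+1}\le(1-\beta_k)a_k+\beta_kt_k$, and applies a lemma of Saejung and Yotkaew [12], which combines lemmas of Xu [13] and Maingé [14]. The shortest versions of this argument that we know are the abstract ones for strongly quasi-nonexpansive sequences; see [15], [16, Theorem 2.3] and [17]. They still depend on such lemmas. The recent finite-dimensional treatment in [18] also uses auxiliary sequence lemmas. This suggests a question:

*Can both theorems of [10] be read off directly from one descent inequality, with no auxiliary convergence lemma?*

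We show that they can. Our contributions are the following.

1. Under Assumption 3.1 and the step-size rule (1), we prove both theorems from one inequality, obtained by adding two proximal inequalities. Beyond elementary convexity, we use only weak sequential compactness of bounded sets, weak closedness of closed convex sets, and the metric projection.
2. We prove strong convergence through a single estimate. For each $\delta>0$, the squared distance $a_k$ to the limit eventually satisfies $a_{k+1}\le\max\{\delta,\,a_k-\delta\gamma_k\}$, where $\sum\gamma_k=\infty$. Neither boundedness of the iterates nor convexity of $S$ has to be established first.
3. We show that two points in the printed statements of [10] must be read as they are used in the proofs there. Condition (L-type) is needed outside $C$, and the second method needs the step-size rule of the first. Without these readings the statements are false.

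Several ingredients are borrowed. The three-point inequality is classical [19], and adding two copies of it is the usual analysis of extragradient and mirror-prox steps [4,20]. The step-size bound is that of [6]. The weak convergence argument is the standard one of Opial [21] and Tan and Xu [22], written out in full. Absorbing a perturbation into a moving anchor appears in [17, Section 4]. Showing that iterates enter a neighbourhood and stay there is an old idea from subgradient methods [23], and arguments in a similar spirit occur in [24] and [18, Lemma 3.1]. What we add is the direct proof of the estimate in item 2 and the resulting shorter route.

Section 2 contains the one preliminary lemma. The theorems are proved in Section 3, the examples are in Section 4, and Section 5 concludes.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The normal cone to $C$ at $y\in C$ is $N_C(y)=\{v:\langle v,s-y\rangle\le0\ \text{for all } s\in C\}$, and $\partial_2\mathcal B(x,y)$ is the subdifferential of $\mathcal B(x,\cdot)$ at $y$. A nonempty closed convex set $D$ has a unique point $p=P_D(0)$ of least norm, and $\langle p,q-p\rangle\ge0$ for every $q\in D$.

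**Definition 2.1.** The bifunction $\mathcal B$ is *pseudomonotone* on $C$ if, for $s_1,s_2\in C$, the inequality $\mathcal B(s_1,s_2)\ge0$ implies $\mathcal B(s_2,s_1)\le0$.

**Lemma 2.2** (three-point inequality). *Let $f:\mathcal H\to\mathbb R$ and $K\subseteq\mathcal H$ be convex, and let $m$ minimize $f+\frac12\|\cdot-w\|^2$ over $K$. Then*

$$2f(m)+\|m-w\|^2+\|s-m\|^2\le 2f(s)+\|s-w\|^2\qquad\text{for all } s\in K.$$

*Proof.* Put $\varphi=2f+\|\cdot-w\|^2$. For $0<t<1$,

$$\varphi(m)\le\varphi((1-t)m+ts)\le(1-t)\varphi(m)+t\varphi(s)-t(1-t)\|s-m\|^2.$$

Subtract $(1-t)\varphi(m)$, divide by $t$, and let $t\to0$. $\square$

## 3. Main results

We begin with the first method of [10], writing $\lambda_k$ for the step size called $\varpi_k$ there.

---

**Algorithm 1 (weakly convergent method).** Choose $x_0,x_1\in\mathcal H$, $\lambda_1>0$, $\kappa,\tau\in(0,1]$, $\mu\in(0,1)$, and numbers $\epsilon_k>0$ with $\sum\epsilon_k<\infty$. For $k\ge1$:

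**Step 1.** Pick $\theta_k\ge0$ with $\theta_k\|x_k-x_{k-1}\|\le\epsilon_k$, and set $w_k=x_k+\theta_k(x_k-x_{k-1})$.

**Step 2.** Set $y_k=\arg\min_{s\in C}\{\lambda_k\mathcal B(w_k,s)+\frac12\|s-w_k\|^2\}$.

**Step 3.** Take $\omega_k\in\partial_2\mathcal B(w_k,y_k)$ with $w_k-\lambda_k\omega_k-y_k\in N_C(y_k)$, and set

$$\mathcal H_k=\{s\in\mathcal H:\langle w_k-\lambda_k\omega_k-y_k,\,s-y_k\rangle\le0\},$$

$$z_k=\arg\min_{s\in\mathcal H_k}\{\kappa\lambda_k\mathcal B(y_k,s)+\tfrac12\|s-w_k\|^2\}.$$

**Step 4.** Set $x_{k+1}=(1-\tau)w_k+\tau z_k$.

**Step 5.** With

$$r_k=\|w_k-y_k\|^2+\|z_k-y_k\|^2,\qquad \Delta_k=\mathcal B(w_k,z_k)-\mathcal B(w_k,y_k)-\mathcal B(y_k,z_k),$$

set

$$\lambda_{k+1}=\begin{cases}\min\Big\{\lambda_k,\dfrac{\mu r_k}{2\Delta_k}\Big\}&\text{if }\Delta_k>0,\\[4pt] \lambda_k&\text{otherwise.}\end{cases}\tag{1}$$

---

**Assumption 3.1.**

- **(F1)** $S\neq\emptyset$.
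- **(F2)** $\mathcal B$ is pseudomonotone on $C$.
- **(F3)** (L-type) holds for all $s_1,s_2,s_3\in\mathcal H$.
- **(F4)** $\mathcal B(x,\cdot)$ is convex on $\mathcal H$ for each $x\in\mathcal H$.
- **(F5)** If $\{v_k\}\subset C$ and $v_k\rightharpoonup q$, then $\limsup_k\mathcal B(v_k,s)\le\mathcal B(q,s)$ for all $s\in C$.

The two lemmas below concern Steps 2–5 applied to an *arbitrary* sequence $\{w_k\}$, so they serve both methods.

**Lemma 3.2.** *Under* (F3), *the sequence $\{\lambda_k\}$ has a positive limit, and there is $k_0$ such that $2\lambda_k\Delta_k\le\frac{1+\mu}{2}r_k$ for all $k\ge k_0$.*

*Proof.* Let $L=\max\{c_1,c_2\}$. By (F3), $\Delta_k\le Lr_k$. Hence the nonincreasing sequence $\{\lambda_k\}$ is bounded below by $\min\{\lambda_1,\mu/(2L)\}$ and has a positive limit. By (1), $2\lambda_k\Delta_k\le\mu(\lambda_k/\lambda_{k+1})r_k$, and $\mu\lambda_k/\lambda_{k+1}\to\mu<\frac{1+\mu}2$. $\square$

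**Remark 3.3.**

- Our parameter ranges contain those of [10]. We allow $\kappa=1$ and $\tau=1$, and we impose no upper bound on $\theta_k$ beyond the one in Step 1.
- In [10], (L-type) is displayed for points of $C$. The step-size lemma there needs it at $(w_k,y_k,z_k)$, and $w_k,z_k$ may lie outside $C$. Example 4.2 shows that the condition on $C$ alone is insufficient.
- As in [10], the theorems concern the sequences that the algorithms generate, so $y_k,\omega_k,z_k$ are taken to exist. This is automatic when each $\mathcal B(x,\cdot)$ is convex and continuous.

**Lemma 3.4.** *Let Assumption 3.1 hold. Let $D$ be the closed convex hull of $S$, and put $c=\tau\kappa(1-\mu)/2$.*

(i) *For all $k\ge k_0$ and $p\in D$,*

$$\|x_{k+1}-p\|^2+c\,r_k\le\|w_k-p\|^2. \tag{2}$$

(ii) *If $w_k\rightharpoonup q$ and $r_k\to0$ along some subsequence, then $q\in S$.*

*Proof.* Fix $k\ge k_0$ and $s\in C$, and drop the index $k$ from $w,y,z,\lambda,\omega,r,\Delta$. The choice of $\omega$ has two consequences. First, $C\subseteq\mathcal H_k$. Second, $y$ minimizes $\lambda\mathcal B(w,\cdot)+\frac12\|\cdot-w\|^2$ over all of $\mathcal H_k$. Indeed, $g=\lambda\omega+y-w$ is a subgradient of this function at $y$, and $\langle g,\cdot-y\rangle\ge0$ on $\mathcal H_k$.

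Apply Lemma 2.2 on $\mathcal H_k$ to the minimizer $z$ with test point $s$, and to the minimizer $y$ with test point $z$:

$$2\kappa\lambda\mathcal B(y,z)+\|z-w\|^2+\|z-s\|^2\le2\kappa\lambda\mathcal B(y,s)+\|w-s\|^2,$$

$$2\lambda\mathcal B(w,y)+r\le2\lambda\mathcal B(w,z)+\|z-w\|^2.$$

Add $\kappa$ times the second inequality to the first, and discard $(1-\kappa)\|z-w\|^2\ge0$:

$$\|z-s\|^2+\kappa(r-2\lambda\Delta)\le\|w-s\|^2+2\kappa\lambda\mathcal B(y,s).$$

By Lemma 3.2, $r-2\lambda\Delta\ge\frac{1-\mu}2r$. Step 4 and the convexity of $\|\cdot-s\|^2$ now give

$$\|x_{k+1}-s\|^2+c\,r_k\le\|w_k-s\|^2+2\tau\kappa\lambda_k\mathcal B(y_k,s)\qquad(k\ge k_0,\ s\in C). \tag{3}$$

(i) For $p\in S$, (F2) gives $\mathcal B(y_k,p)\le0$, so (3) implies (2). Since $\|w_k-p\|^2-\|x_{k+1}-p\|^2$ is a continuous affine function of $p$, inequality (2) extends to $D$.

(ii) Along the subsequence, $\{w_k\}$ is bounded, $y_k-w_k\to0$, and $x_{k+1}-w_k=\tau(z_k-w_k)\to0$. Hence $y_k\rightharpoonup q$, so $q\in C$. Moreover, $\|x_{k+1}-s\|^2-\|w_k-s\|^2\to0$ for each $s\in C$. As $\lim\lambda_k>0$, inequality (3) yields $\liminf\mathcal B(y_k,s)\ge0$ along the subsequence. By (F5), $\mathcal B(q,s)\ge0$. $\square$

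**Theorem 3.5.** *Under Assumption 3.1, every sequence $\{x_k\}$ generated by Algorithm 1 converges weakly to a point of $S$.*

*Proof.* For $p\in S$ and $k\ge k_0$, inequality (2) and Step 1 give

$$\|x_{k+1}-p\|\le\|w_k-p\|\le\|x_k-p\|+\epsilon_k.$$

Thus $\|x_k-p\|+\sum_{j\ge k}\epsilon_j$ is eventually nonincreasing. It follows that $\|x_k-p\|$ converges and that $\|w_k-p\|$ has the same limit. So $\{x_k\}$ is bounded, and $r_k\to0$ by (2). Since $w_k-x_k\to0$, Lemma 3.4(ii) places every weak cluster point of $\{x_k\}$ in $S$.

If $q,q'$ are two such points, then

$$2\langle x_k,q-q'\rangle=\|x_k-q'\|^2-\|x_k-q\|^2+\|q\|^2-\|q'\|^2$$

converges. Therefore $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. $\square$

The second method changes only the first step and the condition on $\epsilon_k$.

---

**Algorithm 2 (strongly convergent method).** Choose $x_0,x_1,\lambda_1,\kappa,\tau,\mu$ as in Algorithm 1. Choose $\beta_k\in(0,1)$ and $\epsilon_k>0$ with

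$$\beta_k\to0,\qquad\sum\beta_k=\infty,\qquad\epsilon_k/\beta_k\to0.$$

For $k\ge1$:

**Step 1.** Pick $\theta_k\ge0$ with $\theta_k\|x_k-x_{k-1}\|\le\epsilon_k$, and set $w_k=(1-\beta_k)[x_k+\theta_k(x_k-x_{k-1})]$.

**Steps 2–5.** As in Algorithm 1, with the step-size rule (1).

---

**Theorem 3.6.** *Under Assumption 3.1, every sequence $\{x_k\}$ generated by Algorithm 2 converges strongly to $P_S(0)$, the unique point of least norm in $S$.*

*Proof.* Put

$$p=P_D(0),\qquad a_k=\|x_k-p\|^2,\qquad\gamma_k=\frac{\beta_k}{1-\beta_k},\qquad u_k=\frac{\theta_k}{\gamma_k}(x_k-x_{k-1}).$$

Then $\gamma_k\to0$, $\sum\gamma_k=\infty$ and $\|u_k\|\le\epsilon_k/\beta_k\to0$. Step 1 reads $x_k-w_k=\gamma_k(w_k-u_k)$, so

$$a_k\ge\|w_k-p\|^2+2\gamma_k\langle w_k-u_k,\,w_k-p\rangle.$$

Together with (2), this gives, for $k\ge k_0$,

$$\frac{c\,r_k}{\gamma_k}+2\|w_k-p\|^2+2\langle p-u_k,\,w_k-p\rangle\le\frac{a_k-a_{k+1}}{\gamma_k}. \tag{4}$$

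Fix $\delta>0$. We claim that

$$a_{k+1}\le\max\{\delta,\ a_k-\delta\gamma_k\}\qquad\text{for all large }k. \tag{5}$$

Suppose that (5) fails along a subsequence. On it, $\|w_k-p\|^2\ge a_{k+1}>\delta$ by (2), and the left side of (4) is less than $\delta$. Because $\{u_k\}$ is bounded, the quadratic term in (4) forces $\{w_k\}$ to be bounded on this subsequence. Then $r_k/\gamma_k$ is bounded on it too, so $r_k\to0$. Pass to a further subsequence with $w_k\rightharpoonup q$. By Lemma 3.4(ii), $q\in S\subseteq D$, so $\langle p,q-p\rangle\ge0$. Taking the lower limit in (4) gives

$$2\delta\le2\delta+2\langle p,q-p\rangle\le\delta,$$

a contradiction. This proves (5).

Since $a_k\ge0$ and $\sum\gamma_k=\infty$, the inequality $a_{k+1}\le a_k-\delta\gamma_k$ cannot hold for all large $k$. By (5), therefore, $a_k\le\delta$ for some index in the range where (5) holds, and then for every later index. As $\delta$ was arbitrary, $x_k\to p$.

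Finally, $w_k\to p$ by Step 1, so $r_k\to0$ by (2), and $p\in S$ by Lemma 3.4(ii). Being the unique point of least norm in $D\supseteq S$, the point $p$ is also the unique such point in $S$. $\square$

**Remark 3.7.** The rule displayed in [10, Algorithm 2] has $\mu r_k/\Delta_k$ in place of $\mu r_k/(2\Delta_k)$, although the proof there invokes a lemma stated for (1). The displayed rule is (1) with parameter $2\mu$. Theorem 3.6 therefore covers it for all $\mu\in(0,\frac12)$, including the value $0.44$ used in the experiments of [10]. Example 4.1 shows that it can fail for every $\mu\in[\frac12,1)$.

**Remark 3.8.** Given Lemma 3.4, the route through [12] or [16, Theorem 2.3] needs the following in addition to a subsequence argument:

- closedness and convexity of the solution set;
- an induction proving that the iterates are bounded;
- the Saejung–Yotkaew lemma, with the two lemmas behind it.

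Here the first item is replaced by the observation that (2) is affine in $p$, a relative of Dotson's theorem on quasi-nonexpansive mappings [25]. The second is unnecessary, because (4) itself bounds $w_k$ at the only indices where a bound is used. The third is replaced by the paragraph following the proof of (5).

## 4. Examples

The examples below justify the readings adopted in Remarks 3.3 and 3.7. In both,

$$\mathcal H=\mathbb R,\qquad C=\{1\},\qquad\mathcal B(x,y)=A(x)(y-x),$$

where $A:\mathbb R\to\mathbb R$ satisfies $A(1)=0$. Then $S=\{1\}$, conditions (F1), (F2), (F4) and (F5) hold, and (L-type) holds on $C$.

Suppose that $w_k\ne1$ and $A(w_k)=(w_k-1)/\lambda_k$ at some step. Then $y_k=1$, $\omega_k=A(w_k)$ and $\mathcal H_k=\mathbb R$. Since $\mathcal B(1,\cdot)=0$, we get

$$x_{k+1}=z_k=w_k,\qquad r_k=2(w_k-1)^2,\qquad\Delta_k=(w_k-1)^2/\lambda_k. \tag{6}$$

**Example 4.1** (the factor $\frac12$ is needed). Let $A(x)=(x-1)/\lambda_1$. Then (F3) holds with $c_1=c_2=1/(2\lambda_1)$, because

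$$\mathcal B(s_1,s_3)-\mathcal B(s_1,s_2)-\mathcal B(s_2,s_3)=(s_1-s_2)(s_3-s_2)/\lambda_1.$$

Run Algorithm 2 from $x_0=x_1=0$, with $\mu\in[\frac12,1)$ and with $\mu r_k/\Delta_k$ in place of $\mu r_k/(2\Delta_k)$. By (6) and induction, $w_k=x_{k+1}=0$ and $\lambda_{k+1}=\min\{1,2\mu\}\lambda_k=\lambda_1$ for all $k$. The iterates stay at $0\notin S$.

**Example 4.2** ((L-type) on $C$ is not enough). Let $x_0=0$ and $x_1=-1$. Define $\{w_k\}$ by Step 1 and the recursion $x_{k+1}=w_k$. For Algorithm 1 use any admissible $\theta_k>0$, and for Algorithm 2 use $\theta_k=0$. In either case $\{w_k\}$ is negative and strictly monotone, so we may define

$$A(w_k)=\frac{w_k-1}{\mu^{k-1}\lambda_1}\quad(k\ge1),\qquad A=0\ \text{elsewhere}.$$

By (1), (6) and induction, the algorithm produces $\lambda_k=\mu^{k-1}\lambda_1$ and exactly these iterates. They are negative for $k\ge1$, so they do not converge to the solution $1$.

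## 5. Conclusions

Under Assumption 3.1 and the step-size rule (1), both convergence theorems of [10] follow from inequality (3). Weak convergence comes from the classical Fejér argument. Strong convergence comes from estimate (5), whose proof needs one weakly convergent subsequence and no lemma on real sequences. The bifunction enters these two arguments only through Lemma 3.4, so they apply unchanged to any other inner step with properties (i) and (ii) of that lemma.

## References

[1] Blum E, Oettli W. From optimization and variational inequalities to equilibrium problems. Math Student 1994;63:123–45.

[2] Korpelevich GM. The extragradient method for finding saddle points and other problems. Matekon 1976;12:747–56.

[3] Flåm SD, Antipin AS. Equilibrium programming using proximal-like algorithms. Math Program 1996;78:29–41.

[4] Quoc-Tran D, Dung ML, Nguyen VH. Extragradient algorithms extended to equilibrium problems. Optimization 2008;57:749–76.

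[5] Censor Y, Gibali A, Reich S. The subgradient extragradient method for solving variational inequalities in Hilbert space. J Optim Theory Appl 2011;148:318–35.

[6] Yang J, Liu H. The subgradient extragradient method extended to pseudomonotone equilibrium problems and fixed point problems in Hilbert space. Optim Lett 2020;14:1803–16.

[7] Alvarez F, Attouch H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal 2001;9:3–11.

[8] Vinh NT, Muu LD. Inertial extragradient algorithms for solving equilibrium problems. Acta Math Vietnam 2019;44:639–63.

[9] Thong DV, Cholamjiak P, Rassias MT, Cho YJ. Strong convergence of inertial subgradient extragradient algorithm for solving pseudomonotone equilibrium problems. Optim Lett 2022;16:545–73.

[10] Rehman Hu, Tan B, Yao JC. Relaxed inertial subgradient extragradient methods for equilibrium problems in Hilbert spaces and their applications to image restoration.

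[11] Halpern B. Fixed points of nonexpanding maps. Bull Amer Math Soc 1967;73:957–61.

[12] Saejung S, Yotkaew P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal 2012;75:742–50.

[13] Xu HK. Iterative algorithms for nonlinear operators. J London Math Soc 2002;66:240–56.

[14] Maingé PE. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal 2008;16:899–912.

[15] Aoyama K, Kimura Y, Kohsaka F. Strong convergence theorems for strongly relatively nonexpansive sequences and applications. J Nonlinear Anal Optim 2012;3:67–77.

[16] Khatibzadeh H, Mohebbi V. On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications. arXiv:1611.02979.

[17] Aoyama K. Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space. arXiv:1709.08901.

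[18] Barros P, Behling R, Guigues V, Santos LR. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451.

[19] Chen G, Teboulle M. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J Optim 1993;3:538–43.

[20] Nemirovski A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J Optim 2004;15:229–51.

[21] Opial Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull Amer Math Soc 1967;73:591–7.

[22] Tan KK, Xu HK. Approximating fixed points of nonexpansive mappings by the Ishikawa iteration process. J Math Anal Appl 1993;178:301–8.

[23] Shor NZ. Minimization methods for non-differentiable functions. Berlin: Springer; 1985.

[24] Yamada I, Ogura N. Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings. Numer Funct Anal Optim 2004;25:619–55.

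[25] Dotson WG Jr. Fixed points of quasi-nonexpansive mappings. J Austral Math Soc 1972;13:167–70.
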